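# Color-Savings in a Sorting Buffer Made of Queues Has No Constant Approximation Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sorting buffer rearranges a sequence of colored items so that many items are followed by an item of the same color. Bar-Yehuda and Laserson gave a 9-approximation algorithm for a buffer with random access. We ask how far this result extends to a buffer made of $r$ FIFO queues of capacity $q$, where $q=1$ is the random-access case. When $r$ and $q$ are part of the input, we show that approximation within any constant is NP-hard, even if every color appears at most twice. Under the randomized Almost-Exponential Time Hypothesis, no polynomial-time algorithm achieves ratio $r^{1-\varepsilon}$ for any $\varepsilon>0$. We give an $O(r)$-approximation algorithm, so this exponent is tight. Under the same hypothesis, the best ratio of an algorithm that is allowed $R$ queues, $r\le R\le r^2$, is $r^2/R$ up to a factor $O(r^{\varepsilon})$.

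## 1 Introduction

A sorting buffer stands between a stream of items and a service station that pays whenever two consecutive items differ in type. Items may be held back in the buffer and released later. In the maximization variant, the goal is to avoid as many payments as possible. Bar-Yehuda and Laserson [1] approximate this objective within a factor of 9. Their buffer has random access, so any stored item may be the next to leave.

The standard application is the paint shop of a car plant. The buffer in such a plant is often a set of parallel lanes in which cars cannot overtake one another. This is the model of Epping and Hochstättler [2], which [1] mentions as a related problem. A buffer with $r$ lanes of length one is a random-access buffer of capacity $r$. It is therefore natural to ask whether the constant factor of [1] survives when the lanes are longer.

### 1.1 Our Contribution

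For $r$ queues of capacity $q$ and items of unit size, the algorithm of [1] is an $O(q)$-approximation (Corollary 1). Its guarantee thus extends to every fixed capacity. We show that no constant works for all capacities, and we determine the exponent of $r$ under a stronger complexity assumption.

1. Approximation within any constant is NP-hard, even for an algorithm that may use a constant factor more queues than the optimum (Theorem 2).
2. Under the randomized Almost-Exponential Time Hypothesis, no polynomial-time algorithm achieves ratio $r^{1-\varepsilon}$, or ratio $2^{(\log n)^{1-\varepsilon}}$ on $n$ items. An algorithm that uses $R\le r^2$ queues cannot achieve ratio $r^{2-\varepsilon}/R$ (Theorem 3).
3. For every capacity, a greedy algorithm that uses $R\le r^2$ queues achieves ratio $O(r^2/R)$ (Theorem 1).

The lower bounds hold for the simplest instances of [1], the *reduced* ones, in which every color appears at most twice. They use unit sizes and unit profits, and they also hold if the queue of every item is prescribed. They need long queues, and we take $q=n$. They do not address the best constant for $q=1$.

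The main difficulty is that a solution chooses which items share a queue, so it may split up and mix the gadgets of a reduction. We scatter many copies of the gadgets along the input, following an ordered graph with no short cycles. We then show that, apart from a small error term, a queue profits from only one gadget at a time.

### 1.2 Previous Work

Räcke, Sohler and Westermann [3] introduced sorting buffers. For random access, Kohrt and Pruhs [4] gave a 20-approximation for the maximization variant, and [1] improved it to 9. The problem is NP-hard [5, 6], and its minimization variant has a constant approximation [7].

Epping and Hochstättler [2] relate the queue model to multiple sequence alignment and give an exact dynamic program. Emptying queues that are already filled is close to two classical problems. Maximum weight trace is NP-hard [8], and the length of a shortest common supersequence is hard to approximate [9]. Our objective corresponds to the number of letters that a supersequence *saves*, and a gap in the length need not give a gap in the savings. We know of no earlier result that rules out all constant factors for savings, with either free or prescribed queues.

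Several of our tools come from elsewhere. Queues behave like the heads of a one-way multihead automaton, where the quadratic number of pairs of heads is central to the work of Yao and Rivest [10]. Our division of a solution into epochs follows Hong and Kung [11], and Lemma 6 uses the rounding of Kleinberg and Tardos [12]. The hard instances come from [13–15] and from Manurangsi's graph for Densest $k$-Subgraph [17], which we subsample as in [21]. Nearly linear gaps were obtained under other hypotheses for Densest $k$-Subgraph [22] and for 2-CSPs [23].

## 2 Preliminaries

This section defines the model, proves the upper bounds, and introduces word systems. Section 3 gives a schema that turns a word system into an input sequence. Section 4 applies it to systems of equations and to graphs. We write $[k]=\{1,\dots,k\}$, and logarithms are to base 2.

### 2.1 The Model

The input is a sequence $\sigma$ of $n$ colored packages of unit size. As in [1], no two adjacent packages have the same color. The buffer consists of $r$ initially empty queues, each holding at most $q$ packages. A solution serves all the packages by a sequence of moves of three kinds:

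1. Serve the next package of the input directly.
2. Append the next package of the input to a queue that is not full.
3. Serve the front package of a queue.

A *color-saving* is a pair of packages of the same color that are served consecutively. For example, let $\sigma=a_1b_1c_1d_1c_2b_2a_2$, $r=1$ and $q=2$. By storing $b_1$ and $d_1$ we can serve $a_1c_1c_2b_1b_2d_1a_2$, which makes two color-savings.

**Problem 1 (Maximum Color-Savings with Queues).** Given $\sigma$, $r$ and $q$, find a solution with the maximum number of color-savings.

We denote the optimum by $\mathrm{OPT}(\sigma,r,q)$, and we omit $q$ when $q=n$. A *storage* is an assignment of every package to one of $r$ queues of capacity $n$.

**Problem 2 (Retrieval).** Given $\sigma$ and a storage, empty the queues so as to make the maximum number of color-savings.

Every solution divides the packages into $r+1$ *tracks*: one for each queue, and one for the packages served directly. Each track is served in input order.

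### 2.2 Observations About the Optimal Solution

Identify each package with its position in $\sigma$. We write a color-saving as $(a,b)$ with $a<b$, and call it *open* at $i$ if $a\le i<b$.

**Lemma 1.** *A solution with $s$ color-savings has a set $D$ of at least $s/2$ of them, no two sharing a package. Just before package $i+1$ leaves the input, all but at most one of the members of $D$ that are open at $i$ have their first package in a queue.*

*Proof.* Take every other color-saving in the order of service. If $(a,b)\in D$ and $a$ has been served but $b$ has not, then $a$ is the most recently served package. ∎

**Corollary 1.** *The algorithm of [1], run with capacity $r$, is an $18(q+1)$-approximation for Problem 1.*

*Proof.* Take $D$ from an optimal solution. At most $rq+1$ of its members are open at any position, so the intervals $[a,b]$ split into $rq+1$ classes of pairwise disjoint intervals. One queue of capacity 1 can make all the color-savings of a class. The $r$ largest classes give $\mathrm{OPT}(\sigma,r,1)\ge |D|/(q+1)$. ∎

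**Theorem 1.** *Given $R\ge1$, one can find in polynomial time a solution that uses $R$ queues of capacity $q$ and whose value is within a factor $8(r+1)^2/R+4$ of $\mathrm{OPT}(\sigma,r,q)$.*

*Proof.* A *chain* is a list of same-colored pairs $(a_i,b_i)$, with $a_i<b_i$, in which both $a_i$ and $b_i$ are strictly increasing. It is *batched* if it can be cut into batches of at most $q$ consecutive pairs, each batch ending in $\sigma$ before the next begins. A longest batched chain can be found in polynomial time. Compute a longest chain inside each interval of $\sigma$, truncate it to $q$ pairs, and choose disjoint intervals by dynamic programming.

The algorithm has $R$ rounds. In round $h$ it finds a longest batched chain among the packages not yet used. The pairs of this chain form disjoint paths on the packages, so it can keep at least half of them with no shared package. It assigns their first packages to queue $h$.

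All other packages are served directly. When the second package of a kept pair arrives, its partner is at the front of its queue and is served just before it. Batching ensures that no queue overflows.

Let $k$ be the total number of kept pairs, and take $D$ from an optimal solution. In every round, at least $|D|-2k$ members of $D$ avoid the used packages. Classifying them by the tracks of $a$ and $b$ splits them into $(r+1)^2$ chains.

In each of these chains $b_i<a_{i+q+1}$. Otherwise $q+2$ of its pairs are open at $b_i-1$, and Lemma 1 puts $q+1$ packages in one queue. So alternately taking and skipping $q$ pairs gives a batched chain of at least half the length. Summing over the rounds,
$$k\ \ge\ R\cdot\frac{|D|-2k}{4(r+1)^2}.$$
The theorem follows because the optimum is at most $2|D|$. ∎

### 2.3 Word Systems

A *word system* is a list of words $w_1,\dots,w_p$ whose letters are colors, such that every color occurs exactly twice, in two different words. It has *overlap* $\mu\ge1$ if no two words share more than $\mu$ colors.

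**Definition 1 (consistent).** A set $F$ of colors is *consistent* if it has an ordering such that, in every word, the colors from $F$ appear in that order.

If each word is placed in its own queue, the consistent sets are exactly the sets of colors that can be saved together.

## 3 The Scattering Schema

We will place $M$ copies of a word system in $N$ consecutive *segments* of the input. Word $v$ of copy $j$ goes to segment $f_v(j)$.

### 3.1 A Layout with No Short Cycles

A *layout* is a list of strictly increasing maps $f_1,\dots,f_p:[M]\to[N]$. Its graph $\Gamma$ is the bipartite multigraph on copies and segments in which edge $(j,v)$ joins copy $j$ to segment $f_v(j)$. Two parallel edges count as a cycle of length 2. We use the standard device of lifting a graph to remove its short cycles, and check that it can preserve order.

**Lemma 2.** *For every fixed $g$, one can construct in time polynomial in $p$ a layout with $N=2^gM$ whose graph has no cycle of length at most $2g$.*

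*Proof.* For $g=0$ take $M=N=1$. Given the layout for $g-1$, number its edges $1,\dots,E$ and put
$$B=gE^g+1,\qquad z_e=\sum_{i=1}^{g}e^iB^{i-1},\qquad Z=z_E.$$
The sum of $z_e$ over a set of $g$ edges determines the set, because its digits in base $B$ are the first $g$ power sums of the set.

The new copies are $[M]\times[Z]$ and the new segments are $[N]\times[2Z]$, both ordered lexicographically. The maps
$$f'_v(j,x)=\bigl(f_v(j),\ x+z_{(j,v)}\bigr)$$
are strictly increasing. The ratio of segments to copies doubles, and the size grows polynomially.

Projection to the first coordinate is injective on the edges at each vertex. A new cycle of length at most $2g$ therefore projects to a closed non-backtracking walk. The old graph has no cycle shorter than $2g$, so this walk is a cycle of length exactly $2g$. Along it, the second coordinate gains $z_e$ on $g$ edges and loses $z_e$ on $g$ other edges. The two sums differ, a contradiction. ∎

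For $g\ge2$, two segments have at most one common neighbor. The next lemma shows that each segment can commit to one neighbor at little cost.

**Lemma 3.** *For every $\varepsilon>0$ there is a $g\ge2$ for which the layout of Lemma 2 has the following property. For every set $P$ of $s$ non-isolated segments, one can choose a neighbor $\varphi(x)$ of each $x\in P$ so that all but $O(s^{1+\varepsilon})$ of the pairs $\{x,y\}\subseteq P$ with a common neighbor $j$ satisfy $\varphi(x)=\varphi(y)=j$. The hidden constant depends only on $\varepsilon$.*

*Proof.* Choose an integer $h$ such that $\eta=1/h$ satisfies $(1+\eta)^2\le1+\varepsilon$, and let $g=2h$. By the Moore bound, a graph on $k$ vertices with no cycle of length at most $2h$ has at most $2k^{1+\eta}$ edges. This gives the following fact.

(∗) Let $X$ be a set of vertices on one side of $\Gamma$. For each vertex $y$ on the other side, let $T_y$ be a tree on some of its neighbors in $X$. Then these trees have at most $2|X|^{1+\eta}$ edges in total.

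Indeed, a cycle of length at most $2h$ in the multigraph formed by the trees would use at least two trees. Replace each maximal stretch inside a tree $T_y$ by the two-edge path through $y$. The result is a closed non-backtracking walk of length at most $2g$ in $\Gamma$, which is impossible.

Let $d(j)$ be the number of neighbors of copy $j$ in $P$. Applying (∗) with $X=P$ gives $\sum_j\max\{d(j)-1,0\}\le2s^{1+\eta}$. Hence, for $i\ge1$, the set $X_i=\{j:d(j)>i\}$ has at most $2s^{1+\eta}/i$ members.

Let $\varphi(x)$ be a neighbor $j$ of $x$ with the largest $d(j)$. Call an edge between $x\in P$ and $j$ *stray* if $j\ne\varphi(x)$. If $x$ has a neighbor in $X_i$, then $\varphi(x)\in X_i$. Apply (∗) with $X=X_i$, where $T_x$ is the star centered at $\varphi(x)$ on the neighbors of $x$ in $X_i$. This shows that at most $2|X_i|^{1+\eta}$ stray edges end in $X_i$.

Every pair that violates the condition has a stray edge to its common neighbor $j$, and such an edge accounts for $d(j)-1$ pairs. The number of violating pairs is therefore at most
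$$\sum_{i\ge1}2|X_i|^{1+\eta}\ \le\ 2\,(2s^{1+\eta})^{1+\eta}\sum_{i\ge1}i^{-1-\eta}\ =\ O(s^{1+\varepsilon}).\qquad∎$$

### 3.2 Schema

The schema receives a constant $\varepsilon>0$, a word system with overlap $\mu$, and a partition of the words into $r$ classes.

1. Construct the layout of Lemma 2, with $g$ as in Lemma 3.
2. For each $j\in[M]$, make a copy $w_1^j,\dots,w_p^j$ of the system with its own colors.
3. Let segment $x$ be the concatenation, in any order, of the words $w_v^j$ with $f_v(j)=x$. Follow each word by a separator package whose color is used nowhere else.
4. Let $\sigma$ be the concatenation of segments $1,\dots,N$.
5. Return $\sigma$ and the *canonical storage*, which puts $w_v^j$ and its separator in the queue of the class of $w_v$.

The schema runs in polynomial time. The sequence $\sigma$ is reduced, and no two adjacent packages have the same color.

**Lemma 4.** *Let $F$ be consistent, and suppose that each class has at most one word containing colors of $F$. Then the canonical storage has a retrieval with at least $M|F|$ color-savings.*

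*Proof.* Mark the packages whose colors are copies of colors in $F$. Request these colors copy by copy, and within each copy in the order of $F$. The marked packages of a queue all come from copies of one word $w_v$. Since $f_v$ is increasing, they stand in the queue in the order of their requests.

The two packages of a requested color lie in different queues. Serve the unmarked packages ahead of them, and then serve the two consecutively. At the end, serve whatever remains. ∎

Now consider an arbitrary solution for $\sigma$. A *strand* is a nonempty set of packages, all from one word $w_v^j$, that the solution serves in input order.

**Lemma 5.** *Every solution with $R\ge1$ queues has a family of disjoint strands, arranged in at most $N$ groups of at most $2R+2$ strands each, such that all but $O(\mu MR^{1+\varepsilon})$ of its color-savings join two strands of the same group. The hidden constant depends only on $\varepsilon$.*

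*Proof.* Let $\rho=R+1$ be the number of tracks. Call a package a *leader* if it is the first package of its track in its segment. There are at most $\rho N$ leaders, so we can cut the output sequence into at most $N$ *epochs* with at most $\rho$ leaders each. Fewer than $N$ color-savings straddle a cut.

A *run* is a nonempty set consisting of all the packages with a given epoch, track and segment. Within an epoch, every run of a track except the first begins with a leader. So an epoch has at most $2\rho$ runs.

Fix an epoch, and apply Lemma 3 to the set $P$ of segments of its runs. A segment $x\in P$ contains exactly one word of copy $\varphi(x)$. Intersect each run in segment $x$ with that word. The nonempty intersections are strands, and they form the group of this epoch.

A color-saving inside the epoch joins two words of the same copy $j$. They lie in distinct segments $x,y\in P$ with common neighbor $j$. If $\varphi(x)=\varphi(y)=j$, the color-saving joins two strands of the group. Only $O(R^{1+\varepsilon})$ pairs $\{x,y\}$ violate this condition, and two segments share at most $\mu$ colors. Summing over the $N=O(M)$ epochs proves the lemma. ∎

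## 4 Applying the Schema

### 4.1 Applying the Schema on a System of Equations

**Theorem 2.** *There is a constant $\alpha>0$ such that the following holds for every $0<\delta<\alpha$ and every integer $A\ge1$. Given a reduced sequence $\sigma$ in which $\Pi$ colors appear twice, and a storage in $r$ queues, it is NP-hard to distinguish between these cases:*

1. *The storage has a retrieval with at least $\alpha\Pi$ color-savings.*
2. *$\mathrm{OPT}(\sigma,Ar)\le\delta\Pi$.*

*In particular, Problems 1 and 2 have no constant approximation unless P = NP. Under the Unique Games Conjecture, $\alpha$ can be replaced by $1-\delta$.*

A proof of that conjecture appears in the preprint [16]. Only the last sentence of the theorem depends on it.

A *difference system* $\mathcal E$ is a list of equations $x_u-x_v=c$ over the integers, with $u\ne v$ and repetitions allowed. Let $\mathrm{opt}(\mathcal E)$ be the largest number of them that one assignment satisfies. We use the following known hardness result.

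**Fact 1** [13, 14, 15]. *There is a constant $\alpha_0>0$ such that for every small $\delta_0>0$ there is a $Q$ with this property. For difference systems of $m$ equations with $|c|\le Q$, it is NP-hard to distinguish $\mathrm{opt}\ge\alpha_0m$ from $\mathrm{opt}\le\delta_0m$. Under the Unique Games Conjecture one can take $\alpha_0=1-\delta_0$.*

The last sentence is the theorem of [15]. We recall how the rest follows from [13, 14]. By the 2-to-2 Games Theorem [13], it is NP-hard to distinguish unique games of value at least $1/3$ from games of arbitrarily small constant value. The reduction of [14], with correlation $1/2$, turns a game into congruences $x_u-x_v\equiv c\pmod Q$. Their value is at most $\delta_0$ if $Q$ is large enough and the value of the game is small enough. The test samples two edges of the game with a common endpoint, so by Cauchy–Schwarz a game of value $1/3$ gives value at least $1/18$.

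Replacing each congruence, with $0\le c<Q$, by the two equations with constants $c$ and $c-Q$ halves the value. Weights are replaced by repetitions as usual. Equations with $u=v$ hold always or never. Unless they already decide the instance, dropping them leaves the thresholds $\alpha_0-\delta_0$ and $\delta_0/(\alpha_0-\delta_0)$.

We now turn a difference system $\mathcal E$ in $r$ variables into a word system. Put $\Delta=r+1$ and $L=\Delta r^2Q$. Each variable $v$ has a word $w_v$ made of $L$ consecutive *cells*. For every equation $e$, say $x_u-x_v=c$, and every $i$ with $i,\,i+\Delta c\in[L]$, we create a color $(e,i)$. It occurs in cell $i$ of $w_v$ and in cell $i+\Delta c$ of $w_u$. Inside a cell, colors are sorted by equation. Each equation has between $(1-1/r)L$ and $L$ colors.

**Lemma 6.** *The largest consistent set has size between $(1-1/r)L\cdot\mathrm{opt}(\mathcal E)$ and $4L\cdot\mathrm{opt}(\mathcal E)$.*

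*Proof.* Take an optimal assignment. By translating each connected component of its satisfied equations, we may assume $0\le x_v\le rQ$ for all $v$. For each $\tau\in[L-\Delta rQ]$ and each satisfied equation $e$, take the color of $e$ that lies in cell $\tau+\Delta x_v$ of $w_v$ and in cell $\tau+\Delta x_u$ of $w_u$. Ordering these colors by $(\tau,e)$ shows that they are consistent. This proves the lower bound.

For the upper bound, let $F$ be consistent. Put a pointer on the first cell of each word and process the colors of $F$ in order. For each color, advance the pointers of its two words, one cell at a time, until they reach its cells. No pointer has to move back, so there are at most $r(L-1)$ moves. Cut this process into at most $L$ phases of at most $r$ moves each. In one phase, a pointer visits at most $\Delta$ consecutive cells, counting the cell where it starts.

For each phase and each residue $a$ modulo $\Delta$, define a partial assignment. It sets $x_v=\lfloor i/\Delta\rfloor$ if pointer $v$ visits a cell $i\equiv a$ in that phase, and otherwise leaves $x_v$ unset. Each pointer makes fewer than $L$ moves, so each variable is set by fewer than $2L$ of the partial assignments.

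When $(e,i)\in F$ is processed, the two pointers are at cells $i$ and $i+\Delta c$. So the partial assignment for the current phase and the residue of $i$ satisfies $e$. The phase and the residue determine $i$. Thus, if $F$ contains $n_e$ colors of $e$, at least $n_e$ of the partial assignments satisfy $e$.

Order the partial assignments uniformly at random, and give each variable its value in the first one that sets it. At most $4L$ of them set a variable of $e$. With probability at least $n_e/(4L)$, the first of these satisfies $e$ and so fixes both of its variables. Hence $\mathrm{opt}(\mathcal E)\ge|F|/(4L)$. ∎

*Proof of Theorem 2.* Let $\mathcal E_0$ be an instance of Fact 1, with $\delta_0$ to be chosen below. By repeating equations we may assume that their number $m$ is large. We first make the system dense, so that the error term of Lemma 5 becomes negligible.

Suppose variable $v$ occurs in $d_v\ge1$ equations. Replace it by $m^4d_v$ clones. For every equation on $u$ and $v$, and every choice of one clone of each, write that equation on the two clones $\lceil m^2/(d_ud_v)\rceil$ times. Since $d_v\le m$ and $\sum_v d_v=2m$, the new system $\mathcal E$ has these properties:

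- It has $r=2m^5$ variables.
- Each equation of $\mathcal E_0$ yields between $m^{10}$ and $2m^{10}$ equations.
- Each variable is in at most $2m^6$ equations, and two variables share at most $m^3$.
- $\mathrm{opt}(\mathcal E)\le2m^{10}\,\mathrm{opt}(\mathcal E_0)$, as one sees by choosing a random clone of each variable.

The word system of $\mathcal E$ has words of length at most $2m^6L$ and overlap $m^3L$. Apply the schema with $\varepsilon=1/2$ and one class per word. Then
$$\tfrac12MLm^{11}\ \le\ \Pi\ \le\ ML\,|\mathcal E|.$$

Suppose that $\mathrm{opt}(\mathcal E_0)\ge\alpha_0m$. Giving each clone the value of its original satisfies at least a fraction $\alpha_0/(2-\alpha_0)$ of $\mathcal E$. By Lemmas 6 and 4, the canonical storage has a retrieval with at least
$$\Bigl(1-\frac1r\Bigr)\frac{\alpha_0}{2-\alpha_0}\,\Pi$$
color-savings. This gives case 1 with $\alpha=\alpha_0/4$. It gives $1-\delta$ when $\alpha_0$ is close enough to 1 and $m$ is large.

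Now suppose that $\mathrm{opt}(\mathcal E_0)\le\delta_0m$, and consider a solution with $Ar$ queues. Lemma 5 provides at most $CMm^5$ strands, where $C$ depends only on $A$. Call a word $w_v^j$ *crowded* if it contains more than $T$ of them. We classify the color-savings into three types.

- *Those that do not join two strands.* By Lemma 5, there are $O(m^3L\cdot M(Ar)^{3/2})=O(MLm^{10.5})$ of them.
- *Those with a package in a crowded word.* There are at most $CMm^5/T$ crowded words, and each package is in at most one color-saving. This gives at most $2CMLm^{11}/T$.
- *Those that join strands of two uncrowded words.* In each uncrowded word that has a strand, choose one independently and uniformly at random. Each color-saving of this type joins two chosen strands with probability at least $1/T^2$. Within one copy, the colors saved between chosen strands are consistent, as the order of service shows. By Lemma 6, this type has at most $T^2M\cdot4L\cdot2\delta_0m^{11}$ members.

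The total is at most
$$2\Pi\,\bigl(O(m^{-1/2})+2C/T+8\delta_0T^2\bigr).$$
Choosing first $T$ large, then $\delta_0$ small, and then $m$ large makes this at most $\delta\Pi$. The reduction takes polynomial time. ∎

### 4.2 Applying the Schema on a Graph

To match Theorem 1 we use the randomized form of Manurangsi's Almost-Exponential Time Hypothesis [17]. It is weaker than the corresponding form of the Exponential Time Hypothesis, and is not affected by the recent refutation of the latter (see [17]).

**Hypothesis (randomized Almost-ETH).** For no $\gamma>0$ can a bounded-error randomized algorithm decide 3SAT on $m$ clauses in time $O(2^{m^{1-\gamma}})$.

**Theorem 3.** *Assume randomized Almost-ETH, and let $0<\varepsilon<1$. Given a reduced sequence $\sigma$, a storage in $r$ queues and a number $X$, no randomized polynomial-time algorithm distinguishes between these cases:*

1. *The storage has a retrieval with at least $X$ color-savings.*
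2. *$\mathrm{OPT}(\sigma,R)<XR/r^{2-\varepsilon}$ for every $1\le R\le r^2$.*

*This holds even on instances with $r^{1-\varepsilon}\ge2^{(\log n)^{1-\varepsilon}}$.*

Taking $R=r$ rules out the ratios $r^{1-\varepsilon}$ and $2^{(\log n)^{1-\varepsilon}}$ for Problems 1 and 2. Since $q=n$, the factor $O(q)$ of Corollary 1 cannot be replaced by $2^{(\log q)^{1-\varepsilon}}$ either.

Dinur's PCP theorem [18] turns a formula with $m$ clauses, in polynomial time, into a 3-CNF formula $\phi$ with $\nu\le m\,(\log m)^{O(1)}$ variables, each in a bounded number of clauses. If the original formula is satisfiable, so is $\phi$. Otherwise every assignment violates a fixed positive fraction of the clauses, and we call $\phi$ *far from satisfiable*.

We use three further results. Here $\hom(H,G)$ is the number of homomorphisms from $H$ to $G$.

**Fact 2** (Manurangsi [17, Lemma 9 and equation (1)]). *There are constants $c_0$ and $0<\kappa\le1$ with the following property. Let $c_0\nu^{3/4}\le\ell\le\nu/2$, $K=\binom{\nu}{\ell}$ and $\beta=\kappa\ell^2/\nu$. One can construct a graph $G$ on $2^\ell K$ vertices, in time polynomial in its size, that has a $K$-clique if $\phi$ is satisfiable. If $\phi$ is far from satisfiable, then $\hom(K_{t,t},G)\le2^{4\nu}(2^{-\beta}K)^{2t}$ for every $t$.*

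**Fact 3** (Galvin and Tetali [19]). *If $H$ is a $t$-regular bipartite graph on $s$ vertices, then $\hom(H,G)\le\hom(K_{t,t},G)^{s/(2t)}$ for every graph $G$.*

**Fact 4** (Pyber [20]). *A graph on $s$ vertices with no $t$-regular subgraph has $O(t^2s\log s)$ edges, where the hidden constant is absolute.*

**Lemma 7.** *Fix $0<\gamma<1/4$. In randomized time $2^{O(\nu^{1-\gamma}\log\nu)}$ one can construct a graph $G'$ whose vertices are divided into $r$ classes, with $\log r=\Theta(\nu^{1-4\gamma})$, such that with probability $1-o(1)$:*

1. *If $\phi$ is satisfiable, $G'$ has a clique with one vertex in each class.*
2. *If $\phi$ is far from satisfiable, every set $U$ of at most $r^3$ vertices spans $O(\nu|U|)$ edges.*

*Proof.* Apply Fact 2 with $\ell=\lceil\nu^{1-\gamma}\rceil$, and put
$$t=\lceil4\nu/\beta\rceil=\Theta(\nu^{2\gamma}),\qquad r=2^{\lfloor\beta/(20t)\rfloor}.$$
Note that $r^2\le2^\beta\le2^\ell\le K$. Keep each vertex of $G$ independently with probability $r^2/K$, and put each kept vertex in a uniformly random class. Let $G'$ be the subgraph induced by the kept vertices.

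If $G$ has a $K$-clique, a given class misses it with probability $(1-r/K)^K\le e^{-r}$. A union bound proves part 1.

Suppose $\phi$ is far from satisfiable. Since $2^{4\nu}\le2^{\beta t}$, Facts 2 and 3 give $\hom(H,G)\le(2^{-\beta/2}K)^s$ for every $t$-regular bipartite graph $H$ on $[s]$. There are at most $s^{ts}$ such graphs. The expected number of $t$-regular bipartite subgraphs of $G'$ with at most $r^3$ vertices is therefore at most
$$\sum_{s=1}^{r^3}s^{ts}\bigl(r^22^{-\beta/2}\bigr)^s\ \le\ \sum_{s\ge1}\bigl(r^{5t}2^{-\beta/2}\bigr)^s\ \le\ \sum_{s\ge1}2^{-\beta s/4}\ =\ o(1).$$
Assume that there is none, and let $|U|\le r^3$. Some bipartite subgraph on $U$ contains at least half of the edges that $U$ spans. By Fact 4, $U$ spans $O(t^2|U|\log r)=O(\nu|U|)$ edges. ∎

*Proof of Theorem 3.* Construct $G'$ with $\gamma=\varepsilon/5$, and fix an order of its edges. For each vertex $v$, let $w_v$ list the edges at $v$ in that order. This word system has overlap 1, and every set of colors is consistent. Apply the schema with parameter $\varepsilon/3$ and the classes of $G'$, and put $X=M\binom r2$.

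If $\phi$ is satisfiable, Lemma 4 applied to the edges of the clique gives case 1.

Otherwise, consider a solution with $R\le r^2$ queues, and one of the groups of Lemma 5. Let $U_j$ be the set of vertices $v$ for which $w_v^j$ has a strand in this group. Then $\sum_j|U_j|\le2R+2\le r^3$. The color-savings between strands of copy $j$ in this group correspond to distinct edges inside $U_j$. By Lemma 7, the group therefore makes $O(\nu R)$ color-savings.

Summing over the $O(M)$ groups and adding the error term of Lemma 5 gives
$$\mathrm{OPT}(\sigma,R)\ =\ O\bigl(MR\,(\nu+r^{2\varepsilon/3})\bigr)\ =\ o(MR\,r^{\varepsilon}),$$
because $\nu=(\log r)^{O(1)}$. For large $\nu$ this is case 2.

Both $n$ and the time of the reduction are $2^{O(\nu^{1-\gamma}\log\nu)}$. A polynomial-time distinguisher would thus decide 3SAT in randomized time $O(2^{m^{1-\gamma/2}})$, contrary to the hypothesis. Finally, $(\log n)^{1-\varepsilon}=O(\nu^{1-\varepsilon})=o(\log r)$, which proves the last assertion. ∎
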